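# EXPONENTIALLY LONG CYCLES DO NOT ENSURE TERMINATION OF THE PRIMAL-DUAL CONJUGATE GRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Rockafellar proved finite termination of their primal-dual conjugate gradient algorithm for fully quadratic problems of extended linear-quadratic programming under three hypotheses: the critical face condition holds, the cycle size exceeds a certain rank, and a sufficiently late iterate lies on a critical face. This paper examines what happens without the third hypothesis. For every $N\ge10$, a box-diagonal problem with $N$ primal and $N$ dual variables is constructed which satisfies the critical face condition, but on which the algorithm, with cycle size $2^{N-3}-22$ and optimality threshold $0$, runs forever from suitable starting points. No interactive restart occurs, and the convergence factor per cycle can be made arbitrarily close to $1$. The examples are badly conditioned. In the other direction, on each fixed fully quadratic problem satisfying the critical face condition, the algorithm is shown to terminate from all starting points once the cycle size is large enough. Long cycles can thus replace the third hypothesis, but the length required can be exponential in the dimension.

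**Key words.** Extended linear-quadratic programming, primal-dual methods, conjugate gradient methods, finite termination, face identification, lower bounds.

**AMS(MOS) subject classifications.** 65K05, 65K10, 90C20

## 1. Introduction.

A fully quadratic problem of extended linear-quadratic programming [1], [2] is specified by nonempty polyhedra $U$ and $V$ and a Lagrangian
$$L(u,v)=p\cdot u+\tfrac12u\cdot Pu+q\cdot v-\tfrac12v\cdot Qv-v\cdot Ru,$$
with $P$ and $Q$ symmetric and positive definite. One minimizes $f(u)=\max_{v\in V}L(u,v)$ over $U$ and maximizes $g(v)=\min_{u\in U}L(u,v)$ over $V$. Let $F(u)$ and $G(v)$ be the points attaining these inner extrema, and let $\bar u,\bar v$ be the optimal solutions. The *critical faces* are
$$U_0=\operatorname*{argmin}_{u\in U}\nabla f(\bar u)\cdot u,\qquad V_0=\operatorname*{argmax}_{v\in V}\nabla g(\bar v)\cdot v.$$
The *critical face condition* asks that $\bar u\in\operatorname{ri}U_0$ and $\bar v\in\operatorname{ri}V_0$.

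Our subject is the primal-dual conjugate gradient algorithm, PDCG, of Zhu and Rockafellar [1, Algorithm 2], in exact arithmetic. We describe its primal half; the dual half is symmetric. Put $T(u)=G(F(u))$. An iteration minimizes $f$ over a segment $[u,e]$ issuing from the current point $u$. Iterations are grouped in cycles of size $k$, and the first iteration of a cycle uses $e=T(u)$. In the others, with $[u^-,e^-]$ the preceding segment and $w=\nabla f(u)-\nabla f(u^-)$, one forms
$$\beta=\frac{\max\{0,\,w\cdot(u-T(u))\}}{w\cdot(e^--u)},\qquad e=\frac{T(u)+\beta e^-}{1+\beta},\tag{1.1}$$
taking $\beta=0$ if the denominator is not positive. If the resulting segment has $P$-length below $1$, it is prolonged beyond $e$ until it has length $1$ or is about to leave $U$.

The two halves communicate through *interactive restarts*. Before a search, $u$ may be replaced by $G(v)$, in which case a new cycle begins. This is permitted only if $f(G(v))<f(u)$. It is subject to a further rule involving a parameter $\delta>0$, whose value will be immaterial here. We take the optimality threshold to be $0$ throughout, so the algorithm stops when
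$$\min\{f(u),f(G(v))\}=\max\{g(v),g(F(u))\}.$$
Denote by $u^\nu,v^\nu$ the points from which the searches of iteration $\nu$ begin.

**THEOREM 1.1.** [1, Theorems 3.2 and 4.5] (Conditional termination.) *Assume the critical face condition. Let $k>\bar k$, where $\bar k$ is the rank of the coupling that $R$ induces between the critical faces, a number no larger than the primal or the dual dimension. If PDCG does not terminate, then $u^\nu\to\bar u$ and $v^\nu\to\bar v$, and for all large $\nu$ one has $u^\nu\notin U_0$, $v^\nu\notin V_0$, and no interactive restart.*

Termination therefore follows from a single late visit to a critical face. Whether such a visit must occur is left unsettled in [1], where it is reported to be common in experiments and extra steps are suggested for enforcing it. One might expect those steps to be unnecessary. Every late search segment ends on the critical face, the objective decreases to first order toward that face, and any late interactive restart jumps onto it.

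To measure what is true for the unmodified algorithm, define the *termination threshold* $k^*$ of a problem as the least integer $k^*\ge2$ such that PDCG terminates for all cycle sizes $k\ge k^*$, all $\delta>0$ and all starting points. If the visit were automatic, we would have $k^*\le N+1$ in $N$ variables. We prove the following.

* For each $N\ge10$, some problem with $N$ primal and $N$ dual variables satisfies the critical face condition and has $k^*>2^{N-3}-22$ (Theorem 4.4). It has $P=Q=I$, a diagonal $R$, and just one sign constraint on each side.
* Every problem satisfying the critical face condition has $k^*<\infty$ (Theorem 5.2).

The later analysis of Zhu [3] concerns linear rates for the steepest descent version. Finite identification of faces under nondegeneracy is classical [4], but the usual results do not cover searches along a segment toward a projected point. Hager and Zhang [5] point this out and bound the distance to the face by the square of the error. Our examples live on exactly that scale.

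Loss of termination is known for conjugate gradients with a wrong initial direction [6], [7]. Off the critical face, PDCG resembles conjugate gradients with a variable preconditioner [8]. Knyazev and Lashuk [9] slow such methods to the rate of steepest descent, but they choose the preconditioners freely and take the dimension larger than the number of steps. Here the algorithm generates its own perturbation, and the dimension is logarithmic in the cycle size.

The mechanism we exploit, the repeated return of a large eigenvalue that has already been eliminated, is familiar from the work of Paige [10] and Greenbaum [11] on rounding errors. Musco, Musco and Sidford [12] prove a nearly exponential gap for the associated polynomial bounds. In our setting there are no rounding errors. The returns have to be produced by the algorithm itself, to repeat in every cycle, and to avoid triggering a restart.

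Section 2 reduces the construction to a model recursion. Section 3 develops that recursion, Section 4 builds the examples, and Section 5 proves the termination result.

## 2. Reduction to a Model Recursion.

Let $A=\operatorname{diag}[a_1,\dots,a_n]$ with all $a_i>2$, and let $N=n+1$. Write points of $\mathbb R^N$ as $(x,z)$ with $z\in\mathbb R$. Our problems have the data
$$U=V=\mathbb R^n\times\mathbb R_+,\quad P=Q=I,\quad p=-q=(0,1),\quad R=\operatorname{diag}[(A-I)^{1/2},0].\tag{2.1}$$
Direct calculation gives $G(u)=-F(u)=Ru$ and
$$f(x,z)=-g(x,z)=z+\tfrac12z^2+\tfrac12x\cdot Ax,\qquad T(x,z)=(x-Ax,0).$$
Thus $\bar u=\bar v=0$ and $U_0=V_0=\mathbb R^n\times\{0\}$. The critical face condition holds, and $\bar k=n$.

If the two halves start at the same point, they coincide until a restart occurs. With $y=Ax$, neither half can restart at $u=v=(x,z)$ when
$$2\big[f(Ru)-f(u)\big]=\sum_i(1-2/a_i)y_i^2-2z-z^2>0.\tag{2.2}$$
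If also $z>0$, the algorithm does not stop there. As long as $z>0$, each endpoint $e$ has last coordinate $0$, so no segment can be prolonged.

We shall work with $z$ of order $|y|^2$, where the term $z^2$ is negligible. The resulting model is the case $\omega=\infty$ of the next definition. The other cases are intermediate stages of the construction.

**DEFINITION 2.1.** (*Runs.*) Let $\omega\in\{0,1,2,3,\infty\}$. Put $\theta_j=1$ for $1\le j\le\omega$, and $\theta_j=0$ otherwise. The *run of order $\omega$* from $y_0\in\mathbb R^n$ is given by $r_0=1$, $d_0=y_0/\rho_0$, $s_0=1/\rho_0$ and
$$\begin{aligned}
\rho_j&=|y_j|^2+r_j,&\tau_j&=1/(d_j\cdot Ad_j),\\
y_{j+1}&=y_j-\tau_jAd_j,&r_{j+1}&=r_j-\tau_js_j,\\
d_{j+1}&=m_{j+1}d_j+y_{j+1}/\rho_{j+1},\qquad&s_{j+1}&=m_{j+1}s_j+r_{j+1}/\rho_{j+1},
\end{aligned}\tag{2.3}$$
where $m_{j+1}=1+\theta_{j+1}\tau_js_j/\rho_{j+1}$. The run is *admissible for $k$ steps* if, for $0\le j<k$, one has $d_j\ne0$, $r_{j+1}>0$ and
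$$\sum_i(1-2/a_i)y_{j,i}^2>2r_j.\tag{2.4}$$

**PROPOSITION 2.2.** (Closed runs prevent termination.) *Suppose a run of order $\infty$ is admissible for $k$ steps, and $|y_{k,i}|=\sqrt{r_k}\,|y_{0,i}|$ for all $i$. Then PDCG with cycle size $k$ fails to terminate on* (2.1) *from certain starting points arbitrarily near the solution. Its iterates never lie on the critical faces, no interactive restart occurs, and $f(u^{(i+1)k})/f(u^{ik})\to r_k$ as $i\to\infty$.*

*Proof.* Scale the variables in a cycle by $x=\sqrt\sigma A^{-1}y$ and $z=\sigma r$, where $\sigma$ is the initial value of $z$. Then
$$f/\sigma=r+\tfrac12\sigma r^2+\tfrac12y\cdot A^{-1}y.$$
Compute the cycle provisionally with no truncation in (1.1) and with minimization over whole lines. All scaled quantities are then rational functions of $(y_0,\sigma)$.

We claim that at $\sigma=0$ they are given by (2.3), with scaled search vector $-(r_j/s_j)(d_j,s_j)$, and that
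$$y_j\cdot d_j+s_j=1,\qquad d_{j-1}\cdot Ad_j=0\quad(d_{-1}:=0).$$
This holds for $j=0$. Assume it for $j$. Along $-(d_j,s_j)$ the slope is $-1$ and the curvature is $1/\tau_j$. The minimizer is therefore as in (2.3), and it lies at the fraction $\tau_js_j/r_j\in(0,1)$ of the segment. Since $y_j=\rho_j(d_j-m_jd_{j-1})$, we get $y_j\cdot y_{j+1}=-r_j$.

In (1.1) the numerator is now $|y_{j+1}|^2+r_j=m_{j+1}\rho_{j+1}>0$, and the denominator is $r_{j+1}/s_j>0$. Hence $1+\beta=\rho_{j+1}s_{j+1}/r_{j+1}$, and the new search vector has the claimed form. Finally, $y_{j+1}\cdot d_j+s_j=0$ gives $y_{j+1}\cdot d_{j+1}+s_{j+1}=1$, while
$$\tau_j\rho_{j+1}\,d_j\cdot Ad_{j+1}=m_{j+1}\rho_{j+1}+(y_j-y_{j+1})\cdot y_{j+1}=0.$$
This proves the claim.

Let $y^*$ be the given starting vector and $\mu\in(0,1)$ its value of $r_k$. The inequalities just obtained are strict, as is (2.4). So for $(y_0,\sigma)$ near $(y^*,0)$ with $\sigma>0$, the provisional cycle is the true one, and (2.2) holds throughout it. Changing signs of coordinates of $y$ commutes with the iteration. For a suitable diagonal sign matrix $S$, successive cycles are thus governed by the smooth map
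$$\Psi(y_0,\sigma)=(Sy_k/\sqrt{r_k},\ \sigma r_k),$$
which fixes $(y^*,0)$. It remains to find an orbit with $\sigma>0$ that stays near this point and converges to it.

We use the standard Lyapunov–Perron argument. Center $\Psi$ at its fixed point and write it as $\zeta\mapsto J\zeta+\mathcal N(\zeta)$, with $\mathcal N(0)=0$ and $\mathcal N'(0)=0$. Choose $\mu'\in(\mu,1)$ different from the moduli of the eigenvalues of $J$. Let $\Pi_-,\Pi_+$ be the spectral projections for moduli below and above $\mu'$. The last row of $J$ is $(0,\mu)$, so the coordinate $\sigma$ vanishes on the range of $\Pi_+$. Hence there are arbitrarily small vectors $a$ in the range of $\Pi_-$ with positive last coordinate.

For such $a$, the right side of
$$\zeta_i=J^ia+\sum_{0\le l<i}J^{i-1-l}\Pi_-\mathcal N(\zeta_l)-\sum_{l\ge i}J^{i-1-l}\Pi_+\mathcal N(\zeta_l)$$
is a contraction of a small ball in the norm $\sup_i(\mu')^{-i}|\zeta_i|$. (Negative powers are taken on the range of $\Pi_+$.) Its fixed point is an orbit converging to $0$, and $\zeta_0$ has the same last coordinate as $a$. The limit of the objective ratios follows from the formula for $f/\sigma$. □

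## 3. Identities and Frames.

The construction involves cancellations that are hard to follow directly in (2.3). We control them through two scalar sequences. Put $m_0=1$, $Y_0=0$, $Z_{-1}=s_{-1}=0$, and
$$\begin{aligned}
Y_{j+1}&=m_{j+1}\big[Y_j+(1-\theta_{j+1})s_j\big],\\
Z_j&=m_jZ_{j-1}+\big[\theta_jm_j\rho_js_{j-1}-(1-\theta_{j+1})(\rho_j+m_{j+1}\rho_{j+1})s_j\big]/\tau_j.
\end{aligned}\tag{3.1}$$
Since $1\le m_j\le r_{j-1}/r_j$, the numbers $m_j,s_j,Y_j$ are bounded in terms of $j$ alone as long as $r_j\ge\frac12$.

**PROPOSITION 3.1.** (Exact identities.) *In a run of any order,*
$$y_j\cdot y_{j+1}=-r_j-\tau_jY_j,\qquad m_{j+1}\rho_{j+1}\,d_j\cdot Ad_{j+1}=-Y_{j+1},\tag{3.2}$$
$$y_j\cdot Ad_{j+1}=Y_{j+1}+\tau_jZ_j/\rho_{j+1}.\tag{3.3}$$
*If $\theta_1=0$, then*
$$y_0\cdot Ad_1=-\frac1{\rho_1},\qquad y_0\cdot y_2=-1+\frac{\tau_1}{\rho_1},\qquad y_0\cdot Ay_2=-1+\frac{\tau_1(\rho_0+\rho_1)}{\tau_0\rho_1}.\tag{3.4}$$
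*If $\theta_1=1$, then*
$$y_0\cdot Ad_1=0,\quad y_0\cdot y_2=y_0\cdot Ay_2=-1,\quad y_0\cdot Ad_2=-\frac1{\rho_2},\quad y_0\cdot y_3=-1+\frac{\tau_2}{\rho_2}.\tag{3.5}$$
*If $\theta_1=1$ and $\theta_2=0$, then also*
$$y_0\cdot Ay_3=-1+\tau_2/\rho_2.\tag{3.6}$$

*Proof.* Suppose $y_j\cdot Ad_j=\rho_j/\tau_j+Y_j$, as is true for $j=0$. This gives the first equation of (3.2), and hence
$$y_{j+1}\cdot Ad_j=y_{j+1}\cdot(y_j-y_{j+1})/\tau_j=-\rho_{j+1}/\tau_j-s_j-Y_j.$$
The second equation follows from the definitions of $d_{j+1}$ and $m_{j+1}$. Through $y_{j+1}=\rho_{j+1}(d_{j+1}-m_{j+1}d_j)$, it yields the supposition for $j+1$.

If (3.3) holds for $j-1$, then
$$y_{j+1}\cdot Ad_{j-1}=\frac{y_j\cdot y_{j-1}-\tau_j\,y_{j-1}\cdot Ad_j-y_j\cdot y_{j+1}}{\tau_{j-1}}=-s_{j-1}-Y_{j-1}-\frac{\tau_jZ_{j-1}}{\rho_j}.$$
Combining the last two displays gives
$$y_{j+1}\cdot Ay_j=-\rho_j\rho_{j+1}/\tau_j-\rho_js_j+\theta_jm_j\rho_js_{j-1}+m_j\tau_jZ_{j-1}.$$
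For $j=0$ this needs only the first display. Substituting it in
$$\rho_{j+1}\,y_j\cdot Ad_{j+1}=m_{j+1}\rho_{j+1}(\rho_j/\tau_j+Y_j)+y_{j+1}\cdot Ay_j$$
proves (3.3) for $j$.

The equations in (3.4) and (3.5) follow from left to right from (2.3), (3.2) and
$$Ay_0=(y_0-y_1)/(1-r_1),\qquad1-r_1=\tau_0/\rho_0.$$
When $\theta_1=1$ and $\theta_2=0$, (3.3) gives $y_1\cdot Ad_2=-r_1/\rho_2$. Then $Ay_0\cdot Ad_2=-1/\rho_2$, which yields (3.6). □

Closed runs will come from sign conditions on a cube, because such conditions survive perturbation. Fix $\mu_0\in[\frac12,1)$. For a run of $k$ steps and $\varphi\in[0,1]$, let
$$y(\varphi)=y_{k-1}-\varphi\tau_{k-1}Ad_{k-1},\qquad r(\varphi)=r_{k-1}-\varphi\tau_{k-1}s_{k-1}$$
be the result of taking only the fraction $\varphi$ of the last step.

**DEFINITION 3.2.** (*Frames.*) A *frame* of order $\omega$, length $k$, dimension $n$ and tolerance $\eta\in(0,\frac14]$ consists of a matrix $A$ as in Section 2 and a continuous map $\xi\mapsto y_0$ from $[\frac12,2]^n$ to $(0,\infty)^n$ such that

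(a) for each $\xi$, the run of order $\omega$ is admissible for $k$ steps and has $r_k>\mu_0$;

(b) for each $i$ and each $\varphi\in[1-\eta,1]$, the ratio $|y(\varphi)_i|/\big(\sqrt{r(\varphi)}\,y_{0,i}\big)$ is greater than $1$ when $\xi_i=\frac12$ and less than $1$ when $\xi_i=2$.

The Poincaré–Miranda theorem [13] says that a continuous map from an $n$-cube to $\mathbb R^n$ has a zero if, for each $i$, its $i$th component has opposite signs on the $i$th pair of opposite facets. With $\varphi=1$, it shows that *every frame of order $\infty$ contains a run satisfying the hypotheses of Proposition 2.2, with $r_k>\mu_0$.*

**PROPOSITION 3.3.** (Initial frames.) *For each $n\ge3$ there are a matrix $A_0$, a map $\xi\mapsto y_0$ and a tolerance $\eta$ which, with $A=MA_0$ and $M$ sufficiently large, form a frame of length $n$ and dimension $n$ for every order. As $M\to\infty$, the quantities $M\tau_j$, $\rho_j$, $s_j$ for $j<n$ converge uniformly to positive limits.*

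*Proof.* Let $\Lambda$ be the Laplacian of the path on vertices $0,\dots,n$, with coordinate vectors $\mathbf e_0,\dots,\mathbf e_n$. Its eigenvalues $2-2\cos(i\pi/(n+1))$, $0\le i\le n$, are distinct. Its eigenvectors have entries $\cos(i\pi(j+\frac12)/(n+1))$, so the first and last entries of each are nonzero and equal in absolute value. Choose an orthonormal eigenbasis with positive first entries, in which $\Lambda=\operatorname{diag}[A_0,0]$.

Write (2.3) in terms of $M\tau_j$ and let $M\to\infty$. The limiting recursion has $r_j=m_j=1$. It is the ordinary conjugate gradient recursion for $\Lambda$, with gradients $(y_j,1)$ and directions $(d_j,s_j)$. One solution, in the original basis, is
$$(y_j,1)=\sqrt{n+1}\,\mathbf e_j,\qquad(d_j,s_j)=(\mathbf e_0+\dots+\mathbf e_j)/\sqrt{n+1},\qquad M\tau_j=n+1.$$
Call its starting vector $y^*$. It has $|y_j|^2=n>2$ and $|y_{n,i}|=y_i^*>0$.

For $y_0$ near $y^*$, the limiting recursion is defined for $n$ steps and still has $|y_j|^2>2$. Its gradients are mutually orthogonal. Thus $(y_n,1)$ is orthogonal to $\phi(\Lambda)(y_0,1)$ for every polynomial $\phi$ of degree below $n$. Taking for $\phi$ the Lagrange polynomials at the eigenvalues of $A_0$, we see that $y_{n,i}y_{0,i}$ is independent of $y_0$. Therefore
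$$|y_{n,i}|/y_{0,i}=(y_i^*/y_{0,i})^2.$$

Set $y_{0,i}=y_i^*\xi_i^{\zeta}$ with $\zeta>0$ small. In the limit, (b) holds for $\varphi=1$, hence for all $\varphi$ in some interval $[1-\eta,1]$. Uniform convergence gives (a) and (b) for large $M$. □

## 4. Lengthening the Cycle.

We now show that one more variable nearly doubles the length of a frame. Start from a frame of length $k$ and dimension $n$, and mark its quantities with hats. Put $A=\operatorname{diag}[\hat A,K]$, and write
$$y_j=(y_j',h_j),\qquad d_j=(d_j',\pi_j),\qquad y_0'=\hat y_0.$$
Then
$$1/\tau_j=d_j'\cdot\hat Ad_j'+K\pi_j^2,\qquad h_{j+1}=h_j-\tau_jK\pi_j,\qquad\pi_{j+1}=m_{j+1}\pi_j+h_{j+1}/\rho_{j+1}.\tag{4.1}$$

Five kinds of extension will be used. The first can be repeated at will, and the other four lead from order $0$ to order $\infty$. The integer $\ell$ counts the old steps that are taken before the new coordinate returns.

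| Kind | Old order | New order | $\ell$ | $h_0$ |
|---|---|---|---|---|
| I | 0 | 0 | 1 | $tK^{1/2}$ |
| II | 0 | 1 | 3 | $tK^{1/2}$ |
| III | 1 | 2 | 2 | $tK^{1/2}$ |
| IV | 2 | 3 | 2 | $tK^{1/2}$ |
| V | 3 | $\infty$ | 2 | $tK^{1/4}$ |

In the next three propositions the old frame is fixed and $K\to\infty$. All limits are uniform over the old cube and over $t$ in compact subsets of $(0,\infty)$, since the arguments apply along any convergent sequence of these parameters. We say that the new index $J$ *tracks* the old index $j$ if
$$h_J\to0,\qquad(y_J',r_J,d_J',s_J)\to(\hat y_j,\hat r_j,\hat d_j,\hat s_j).$$

**PROPOSITION 4.1.** (Opening steps.) *Suppose $k>\ell$. In each kind of extension, $j+1$ tracks $j$ for $0\le j\le\ell$, and $\tau_{j+1}\to\hat\tau_j$ for $0\le j<\ell$. Moreover, $Z_\ell$ is bounded and $h_0\pi_{\ell+1}\to b_\ell>0$, where*
$$b_1=\frac{\hat\tau_0}{\hat\rho_0\hat\rho_1},\qquad b_2=\frac{\hat\tau_1}{\hat\rho_1\hat\rho_2},\qquad b_3=\frac{\hat\tau_1\hat\tau_2(\hat\rho_0+\hat\rho_1-\hat\tau_0)}{\hat\tau_0\hat\rho_1\hat\rho_2\hat\rho_3}.$$

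*Proof.* We have $\tau_0/\rho_0=\rho_0/(y_0\cdot Ay_0)\sim1/K$. Hence $y_1'\to\hat y_0$ and $r_1\to1$. The equation $y_0\cdot y_1=-1$ gives $h_1\to0$. Since $d_0'\to0$ and $s_0\to0$, index $1$ tracks $0$.

Suppose $j$ tracks $j-1$, where $1\le j\le\ell$. By (3.4)–(3.6), $y_0\cdot Ad_j$ is bounded; for $j=3$ use $d_3=d_2+y_3/\rho_3$. Therefore
$$Kh_0\pi_j=y_0\cdot Ad_j-\hat y_0\cdot\hat Ad_j'=O(1).\tag{4.2}$$
Now (4.1) gives $\tau_j\to\hat\tau_{j-1}$ and $h_{j+1}\to0$. In every row of the table, $\theta_{j+1}=\hat\theta_j$ for these $j$. Thus $j+1$ tracks $j$.

The number $Z_0$ vanishes except in kind I, where it tends to $-1/t^2$. So $Z_\ell$ is bounded by (3.1).

By (4.2), $h_0\pi_{\ell+1}=h_0h_{\ell+1}/\rho_{\ell+1}+o(1)$. For $\ell=1,2$, equations (3.2), (3.4) and (3.5), applied to both runs, give
$$h_0h_{\ell+1}=y_0\cdot y_{\ell+1}-\hat y_0\cdot y_{\ell+1}'\to(-1+\hat\tau_{\ell-1}/\hat\rho_{\ell-1})+1.$$
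This yields $b_1$ and $b_2$.

For $\ell=3$, compare (3.5)–(3.6) for the new run with (3.4) for the old. The result is
$$Kh_0\pi_2\to0,\qquad Kh_0h_3\to-\frac{\hat\tau_1(\hat\rho_0+\hat\rho_1-\hat\tau_0)}{\hat\tau_0\hat\rho_1}.$$
Substitution in $h_4=h_3-\tau_3K(\pi_2+h_3/\rho_3)$ yields $b_3$. It is positive because $\hat r_1=1-\hat\tau_0/\hat\rho_0>0$. □

After the opening, each old step is broken into two.

**PROPOSITION 4.2.** (Extensions of kinds I–IV.) *Let the old frame have length $k>\ell$ and tolerance $\eta$. Put $S_j=\hat s_\ell+\dots+\hat s_j$, and suppose that throughout the old cube*
$$C:=b_\ell\prod_{j=\ell}^{k-2}\frac{\hat\tau_jS_j}{\hat\rho_{j+1}}\le\frac\eta8.\tag{4.3}$$
*Then for all large $K$, the choice $t=\xi_{n+1}(\hat\tau_{k-1}C)^{1/2}$ gives a frame of the new order with length $2k-\ell$, dimension $n+1$ and tolerance $\eta/2$.*

*For $j<2k-\ell$, the numbers $\tau_j$, $1/\tau_j$ and $s_j$ stay bounded as $K\to\infty$. For $j=0$ and $j=\ell+2,\ell+4,\dots,2k-\ell-2$, the number $\rho_j$ has exact order $K$. For the other such $j$ it has exact order $1$.*

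*Proof.* For $\ell\le j\le k-1$, let $J=2j-\ell+1$. We show by induction that $J$ tracks $j$ and
$$K^{1/2}\pi_J\to\psi_j,\qquad Z_{J-1}/K\to-S_{j-1},\tag{4.4}$$
where
$$S_{\ell-1}=0,\qquad\psi_\ell=b_\ell/t,\qquad\psi_{j+1}=\hat\tau_jS_j\psi_j/\hat\rho_{j+1}.$$
Proposition 4.1 is the case $j=\ell$.

Assume (4.4), and abbreviate $\tau=\hat\tau_j$, $\psi=\psi_j$ and $\lambda=1/(1+\tau\psi^2)$. Note that $\theta_{J+1}=\theta_{J+2}=\hat\theta_{j+1}=0$. From (4.1),
$$\tau_J\to\lambda\tau,\qquad K^{-1/2}h_{J+1}\to-\lambda\tau\psi,\qquad\rho_{J+1}/K\to\tau\lambda(1-\lambda).\tag{4.5}$$
If $j<k-1$, we continue. Since $\rho_{J+1}\to\infty$, we have $(d_{J+1}',s_{J+1})\to(\hat d_j,\hat s_j)$. Also
$$K^{1/2}\pi_{J+1}\to\psi-\frac1{\lambda\tau\psi}=-\frac1{\tau\psi},\qquad\tau_{J+1}\to(1-\lambda)\tau.$$
The two new steps thus add up, in the limit, to old step $j$. By (3.2), $h_{J+1}h_{J+2}$ is bounded, so $h_{J+2}\to0$. Hence $J+2$ tracks $j+1$.

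In (3.1), either $m_J=1$ or $S_{j-1}=0$. Consequently
$$Z_{J+1}/K\to-S_{j-1}-(1-\lambda)\hat s_j-\lambda\hat s_j=-S_j.$$
Equation (3.3) says that $Kh_{J+1}\pi_{J+2}=\tau_{J+1}Z_{J+1}/\rho_{J+2}+O(1)$. Therefore
$$K^{1/2}\pi_{J+2}\to\frac{(1-\lambda)S_j}{\lambda\psi\hat\rho_{j+1}}=\psi_{j+1},$$
and the induction is complete.

Stop the new run after the step described by (4.5) with $j=k-1$. Its length is $2k-\ell$. Every earlier index either tracks an old index or has $|h_J|\to\infty$, so (2.4) holds for large $K$.

At the last step $\psi=C/t$, and thus
$$\lambda=\frac{\xi_{n+1}^2}{\xi_{n+1}^2+C}\ge1-4C\ge1-\frac\eta2.$$
For $\varphi\in[1-\eta/2,1]$ we obtain
$$(y'(\varphi),r(\varphi))\to(\hat y(\varphi\lambda),\hat r(\varphi\lambda)),\qquad\frac{|h(\varphi)|}{h_0}\to\frac\varphi{\xi_{n+1}^2+C}.$$
Since $\varphi\lambda\in[1-\eta,1]$, the bound on $r$ and the old boundary inequalities persist. The last limit exceeds $1$ at $\xi_{n+1}=\frac12$, and it is at most $\frac14<\sqrt{\mu_0}$ at $\xi_{n+1}=2$. This gives the new boundary inequalities.

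The assertions about size follow from the limits above, together with $\tau_0\to t^2$ and $\rho_0/K\to t^2$. □

The last extension uses a different scale. On this scale the factors $m_j$ tend to $1$ after the first few steps, even though all the switches $\theta_j$ equal $1$.

**PROPOSITION 4.3.** (Extension of kind V.) *Let the old frame have order $3$ and length $k\ge4$. Put $S_j=\hat s_3+\dots+\hat s_j$ and*
$$W=\frac{\hat\tau_{k-1}}{\hat\rho_3}\prod_{j=3}^{k-2}\frac{\hat\tau_jS_j}{\hat\rho_{j+1}},\qquad E=\hat m_2\hat\rho_2\hat s_1\hat\tau_2.$$
*Suppose that throughout the old cube*
$$C:=W\hat s_2/b_2\le\tfrac18.\tag{4.6}$$
*Then for all large $K$, the choice $t=\xi_{n+1}(WEb_2^3)^{1/4}$ gives a frame of order $\infty$ with length $2k-2$, dimension $n+1$ and unchanged tolerance.*

*Proof.* In order $\infty$ we have $Y_j=0$ and
$$Z_j=m_j(Z_{j-1}+\rho_js_{j-1}/\tau_j).\tag{4.7}$$
By Proposition 4.1, index $3$ tracks $2$, and $K^{1/4}\pi_3\to\psi:=b_2/t$. Thus
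$$K^{1/2}\tau_3\to\psi^{-2},\qquad K^{-1/4}h_4\to-1/\psi,\qquad(y_4',r_4,d_4',s_4)\to(\hat y_2,\hat r_2,\hat d_2,\hat s_2).$$
Because $d_3\cdot Ad_4=0$, the product $K\pi_3\pi_4$ is bounded. Hence $K\pi_4^2\to0$ and $\tau_4\to\hat\tau_2$. By (3.2), $h_5\to0$. Since $\theta_5=\hat\theta_3=1$, index $5$ tracks $3$. Equations (4.7) and (3.3) now give
$$K^{-1/2}\tau_4Z_4\to E\psi^2+\hat s_2\psi^{-2},\qquad K^{3/4}\pi_5\to\psi_3:=-(E\psi^3+\hat s_2/\psi)/\hat\rho_3\ne0.$$

For $3\le j\le k-1$, let $J=2j-1$. We claim that $J$ tracks $j$ and
$$K^{3/4}\pi_J\to\psi_j,\qquad m_JZ_{J-1}/K\to S_{j-1},$$
where $S_2=0$ and $\psi_{j+1}=-\hat\tau_jS_j\psi_j/\hat\rho_{j+1}$. This has just been shown for $j=3$. If it holds for $j$, then
$$\tau_J\to\hat\tau_j,\qquad K^{-1/4}h_{J+1}\to-\hat\tau_j\psi_j,\qquad(y_{J+1}',r_{J+1})\to(\hat y_{j+1},\hat r_{j+1}).\tag{4.8}$$
For $j<k-1$ it follows that $m_{J+1}\to1$, that $(d_{J+1}',s_{J+1})\to(\hat d_j,\hat s_j)$, and that
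$$\pi_{J+1}\sim1/h_{J+1},\qquad\tau_{J+1}\sim h_{J+1}^2/K\to0.$$
Again (3.2) gives $h_{J+2}\to0$. Also $m_{J+2}\to1=\hat m_{j+1}$, so $J+2$ tracks $j+1$. Since $\rho_{J+1}/\tau_{J+1}\sim K$, equation (4.7) gives $Z_{J+1}/K\to S_j$. Then (3.3) gives $Kh_{J+1}\pi_{J+2}\sim h_{J+1}^2S_j/\hat\rho_{j+1}$, which proves the claim for $j+1$.

Stop after the step described by (4.8) with $j=k-1$. The length is $2k-2$, and
$$(y'(\varphi),r(\varphi))\to(\hat y(\varphi),\hat r(\varphi)),\qquad\frac{|h(\varphi)|}{h_0}\to\frac{\varphi\hat\tau_{k-1}|\psi_{k-1}|}t=\varphi(\xi_{n+1}^{-4}+C).$$
The last limit exceeds $1$ at $\xi_{n+1}=\frac12$, and it is at most $\frac3{16}$ at $\xi_{n+1}=2$. The frame conditions follow as in Proposition 4.2. □

**THEOREM 4.4.** (Failure of termination.) *Let $\mu_0<1$. Suppose that either*

(a) *$N\ge10$ and $k=2^{N-3}-22$, or*

(b) *$k\ge8$ is even and $N=k/2+3$.*

*Then there is a problem* (2.1) *with $N$ primal and $N$ dual variables, satisfying the critical face condition and $\bar k=N-1<k$, with the following property. From certain starting points arbitrarily near the solution, PDCG with cycle size $k$, optimality threshold $0$ and any $\delta>0$ does not terminate. It makes no interactive restart, has $u^\nu\notin U_0$ and $v^\nu\notin V_0$ for all $\nu$, and satisfies*
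$$\lim_{i\to\infty}\frac{f(u^{(i+1)k})-g(v^{(i+1)k})}{f(u^{ik})-g(v^{ik})}\in(\mu_0,1).$$

*Proof.* We may assume $\mu_0\ge\frac12$. By Proposition 2.2 and the observation after Definition 3.2, it suffices to construct a frame of order $\infty$, length $k$ and dimension $N-1$.

(a) Begin with the frame of Proposition 3.3 of order $0$ with $n=3$. Apply kind I a total of $N-8\ge2$ times, and then kinds II, III, IV and V once each. The dimension becomes $N-1$. The lengths after the last extension of kind I and after the four others are
$$2^{N-7}+1,\quad2^{N-6}-1,\quad2^{N-5}-4,\quad2^{N-4}-10,\quad2^{N-3}-22.$$

We must verify (4.3) or (4.6) at each stage. The tolerance of a frame does not depend on the parameter $M$ or $K$ most recently introduced. So it is enough to show that the constant $C$ for the next extension tends uniformly to $0$ as that parameter grows. The parameter can then be fixed before the next one is introduced.

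For the first extension, $C=O(M^{-2})$. For each later one, the old frame came from Proposition 4.2 with some parameters $K$ and $\ell'$, and we use the size assertions there.

* In kinds I, III and IV, the denominator of $C$ contains $\hat\rho_{\ell'+2}$, and all other factors of $C$ are bounded. So $C=O(1/K)$.
* In kind II, we have $\ell'=1$ and old length at least $9$. So $C=O(\hat\rho_0/(\hat\rho_3\hat\rho_5))=O(1/K)$.
* In kind V, we have $\ell'=2$. So $1/b_2$ is bounded and $W=O(1/\hat\rho_4)=O(1/K)$.

(b) Apply kind V directly to the frame of Proposition 3.3 of order $3$ with $n=k/2+1\ge5$. Here $W=O(M^{3-n})$ and $1/b_2=O(M)$, so (4.6) holds for large $M$. □

In ten variables, for instance, Theorem 1.1 applies with cycle size $10$, yet cycle size $106$ can fail to give termination.

## 5. Termination for Long Cycles.

The problem in Theorem 4.4 depends on $k$. We show that this is unavoidable, using the following facts about the primal half. Notation is introduced afresh in this section.

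**PROPOSITION 5.1.** [1, Propositions 1.8, 3.1 and 3.8, and (4.9)] (Local structure.) *Until termination, the search directions of PDCG are descent directions. Under the critical face condition there are affine coordinates $u=(x,z)$ in which the $P$-norm is Euclidean, $\bar u=0$ and $\operatorname{aff}U_0=\{z=0\}$, such that for $u\in U$ near $\bar u$,*
$$f(u)=f(\bar u)+b\cdot z+\tfrac12u\cdot Hu,\qquad u-T(u)=(\nabla_xf(u),z),\qquad T(u)\in U_0.$$
*Here $H=I+B^TB$ for a matrix $B=(B_1\ B_2)$, partitioned like $u$.*

By the definition of $U_0$, one has $b\cdot z>0$ on $U\setminus U_0$. Put
$$\kappa=\|H\|,\qquad A=I+B_1^TB_1,\qquad X=\operatorname{range}B_1^T,$$
and choose $\eta>0$ with $x\cdot Ax\ge(1+\eta)|x|^2$ on $X$. Observe that $T(u)=(-B_1^TBu,0)\in X\times\{0\}$ near $\bar u$.

**THEOREM 5.2.** (Finiteness of the threshold.) *For every fully quadratic problem satisfying the critical face condition there is an integer $k^*$ such that PDCG, with optimality threshold $0$ and any cycle size $k\ge k^*$, terminates for all $\delta>0$ and all starting points.*

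*Proof.* Suppose instead that there are nonterminating executions for a sequence of cycle sizes $k\to\infty$. We may assume $k>\bar k$, so that Theorem 1.1 applies to each.

*Step 1: selection of a cycle.* In a late cycle of one execution, all endpoints $e$ belong to $U_0\cap(X\times\{0\})$. Indeed, (1.1) takes convex combinations of such points, and prolonging a segment would make $b\cdot z$ negative. Each search ends in the interior of its segment, since its direction is one of descent and $U_0$ is not reached.

It follows that the component of a late iterate orthogonal to $X\times\{0\}$ equals $rw$, where $r=b\cdot z>0$ and the vector $w$ depends only on the execution. In particular $z=r\bar z$ with $|\bar z|\le|w|$. Select a cycle $u_0,\dots,u_k$ so late that
$$|w|\max_j|u_j|\le1/k.\tag{5.1}$$
All asymptotic notation below refers to $k\to\infty$.

Write $y_j=\nabla_xf(u_j)$, $t_j=u_j-T(u_j)=(y_j,z_j)$ and $\rho_j=\nabla f(u_j)\cdot t_j$. By (5.1), uniformly in $i$ and $j$,
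$$\nabla f(u_i)\cdot t_j=y_i\cdot y_j+r_j(1+o(1)),\qquad|r_jw|^2=o(r_j).\tag{5.2}$$
In particular $\rho_j\ge|t_j|^2$ for large $k$.

Set $D_j=(1+\beta_j)(u_j-e_j)$, with $\beta_0=0$. Since the searches end in the interior, (1.1) becomes
$$D_j=t_j+\chi_jD_{j-1},\qquad\chi_j=\frac{\max\{0,(\nabla f(u_j)-\nabla f(u_{j-1}))\cdot t_j\}}{\rho_{j-1}},$$
with $D_{-1}=0$ and $\chi_0=0$. Also $u_{j+1}=u_j-\alpha_jD_j$, where $\alpha_j=\rho_j/(D_j\cdot HD_j)$. Writing $D_j=(d_j,c_j\bar z)$, we have
$$d_j=y_j+\chi_jd_{j-1},\qquad c_j=r_j+\chi_jc_{j-1},\qquad r_{j+1}=r_j-\alpha_jc_j>0.\tag{5.3}$$

*Step 2: $r_j/\rho_j$ is small early in the cycle.* Suppose $D_j\cdot HD_{j-1}=0$, as is true for $j=0$. Then $D_j\cdot HD_j\le t_j\cdot Ht_j\le\kappa\rho_j$. With (5.3), this gives
$$1/\kappa\le\alpha_j<1,\qquad r_j\le c_j<\kappa r_j,\qquad\chi_j<\kappa,\qquad r_{j+1}\le(1-1/\kappa)r_j.\tag{5.4}$$
The gradient $\nabla f(u_{j+1})$ is orthogonal to $D_j$ and $D_{j-1}$, hence to $t_j$. By (5.2) and (5.4),
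$$\nabla f(u_j)\cdot t_{j+1}=r_{j+1}-r_j+o(r_j)<0.$$
So for $j+1<k$ the maximum in $\chi_{j+1}$ is attained by its second argument. This yields $D_{j+1}\cdot HD_j=0$ and
$$\rho_{j+1}<\chi_{j+1}\rho_j<\rho_{j+1}+2r_j.\tag{5.5}$$
By induction, these relations hold throughout the cycle.

The numbers $s_j=c_j/\rho_j$ now satisfy
$$s_j\ge s_{j-1}+r_j/\rho_j\ge s_{j-1}+s_j/\kappa,\qquad s_{k-1}\le2\kappa.$$
Hence, for each fixed $j$,
$$r_j/\rho_j\le s_j\le2\kappa(1-1/\kappa)^{k-1-j}\to0.\tag{5.6}$$

*Step 3: approximate orthogonality.* For fixed $i<j$ we claim that
$$y_i\cdot y_j=O(r_0),\qquad d_i\cdot Ad_j=O(r_0).\tag{5.7}$$
At fixed indices, $y_i$ and $d_i$ are $O(\max_l|u_l|)$. So (5.1) and (5.4) show that $d_i\cdot Ad_j=D_i\cdot HD_j+o(r_0)$, also for $i=j$. They show as well that the last term in
$$y_{j+1}=y_j-\alpha_jAd_j-\alpha_jc_jB_1^TB_2\bar z$$
has inner product $o(r_0)$ with $y_i$ and $d_i$.

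For consecutive indices, (5.7) follows from Step 2 and (5.2). For $i<j$, the equations
$$\begin{aligned}
y_{j+1}\cdot y_i&=y_j\cdot y_i-\alpha_jd_j\cdot A(d_i-\chi_id_{i-1})+o(r_0),\\
d_{j+1}\cdot Ad_i&=y_{j+1}\cdot(y_i-y_{i+1})/\alpha_i+\chi_{j+1}d_j\cdot Ad_i+o(r_0)
\end{aligned}$$
complete an induction on $j$.

*Step 4: $r_j/r_0$ stays away from zero.* Fix $j$, and assume that $r_j/r_0$ is bounded below by a positive constant. By (5.6), $r_0=o(\rho_i)$ for $i\le j$. Put $\sigma_i=\rho_0\chi_1\cdots\chi_i$. Then (5.2), (5.5) and Step 3 give
$$\sigma_i\sim\rho_i\sim|y_i|^2,\qquad d_i\cdot Ad_i\sim\sigma_i/\alpha_i\qquad(i\le j).$$
By (5.7), after normalization the vectors $y_0,\dots,y_j$ are asymptotically orthonormal, and $d_0,\dots,d_j$ are asymptotically $A$-orthonormal.

Summation by parts in (5.3) gives
$$\tilde y:=\sum_{i\le j}\frac{r_iy_i}{\sigma_i}=\sum_{i<j}\frac{\alpha_ic_id_i}{\sigma_i}+\frac{r_jd_j}{\sigma_j},\qquad\Sigma:=\sum_{i\le j}\frac{r_i^2}{\sigma_i}=\sum_{i<j}\frac{\alpha_ic_i^2}{\sigma_i}+\frac{r_jc_j}{\sigma_j}.$$
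Therefore
$$|\tilde y|^2\sim\Sigma,\qquad\tilde y\cdot A\tilde y\sim\Sigma+\frac{r_jr_{j+1}}{\alpha_j\sigma_j}.$$
The component of $y_i$ orthogonal to $X$ equals that of $x_i$, and its squared norm is $o(r_0)$ by (5.2). Hence $\tilde y\cdot A\tilde y\ge(1+\eta-o(1))|\tilde y|^2$. Since $\Sigma\ge r_j^2/\sigma_j$, we conclude that
$$r_{j+1}\ge(\eta/\kappa-o(1))\,r_j.$$

The assumption of Step 4 thus passes from $j$ to $j+1$, and it is trivial for $j=0$. So for every fixed $j$, the normalized vectors $y_0,\dots,y_j$ are asymptotically orthonormal. This is impossible when $j$ equals the number of primal variables. □

**REMARK.** The examples in Theorem 4.4 have widely separated eigenvalues and special starting points. We have not estimated their conditioning, and we do not claim that the bad starting points form an open set. They do not affect termination with a positive optimality threshold [1, Theorem 3.2]. Whether $k^*$ has an upper bound depending on the dimension alone remains open. By Theorem 4.4, any such bound must be at least exponential.

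## REFERENCES

[1] C. Zhu and R.T. Rockafellar, *Primal-dual projected gradient algorithms for extended linear-quadratic programming*, SIAM J. Optim. 3 (1993), pp. 751–783.

[2] R.T. Rockafellar, *Computational schemes for large-scale problems in extended linear-quadratic programming*, Math. Programming 48 (1990), pp. 447–474.

[3] C. Zhu, *On the primal-dual steepest descent algorithm for extended linear-quadratic programming*, SIAM J. Optim. 5 (1995), pp. 114–128.

[4] J.V. Burke and J.J. Moré, *On the identification of active constraints*, SIAM J. Numer. Anal. 25 (1988), pp. 1197–1211.

[5] W.W. Hager and H. Zhang, *An active set algorithm for nonlinear optimization with polyhedral constraints*, arXiv:1606.01992, 2016.

[6] H. Crowder and P. Wolfe, *Linear convergence of the conjugate gradient method*, IBM J. Res. Develop. 16 (1972), pp. 431–433.

[7] M.J.D. Powell, *Some convergence properties of the conjugate gradient method*, Math. Programming 11 (1976), pp. 42–49.

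[8] G.H. Golub and Q. Ye, *Inexact preconditioned conjugate gradient method with inner-outer iteration*, SIAM J. Sci. Comput. 21 (1999), pp. 1305–1320.

[9] A.V. Knyazev and I. Lashuk, *Steepest descent and conjugate gradient methods with variable preconditioning*, SIAM J. Matrix Anal. Appl. 29 (2007), pp. 1267–1280.

[10] C.C. Paige, *Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem*, Linear Algebra Appl. 34 (1980), pp. 235–258.

[11] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl. 113 (1989), pp. 7–63.

[12] C. Musco, C. Musco and A. Sidford, *Stability of the Lanczos method for matrix function approximation*, arXiv:1708.07788, 2017.

[13] W. Kulpa, *The Poincaré–Miranda theorem*, Amer. Math. Monthly 104 (1997), pp. 545–550.
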